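# An Almost-Polynomial Approximation Scheme for Dynamic Time Scheduling and Pricing in RF-Powered Backscatter Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-slot time scheduling in an RF-powered cognitive radio network, where $K$ backlogged secondary transmitters with finite batteries use both the harvest-then-transmit mode and the ambient backscatter mode. Active rates follow Shannon's formula, without circuit power. The primary activity, the sensing results and the fading may be arbitrarily correlated across users and time. The gateway observes them causally and can sample their future given the past. For every $\epsilon\in(0,1]$, we construct a causal schedule whose expected utility per slot is within $\epsilon(1+\bar r)$ nats of the best causal schedule, where $\bar r$ is the backscatter-only throughput. We also construct time prices under which the transmitters' total gain from deviating obeys the same bound. The work per slot, counted in simulator calls and deterministic concave programs, is $(KS)^{\mathrm{poly}(\log^*(KS),\,1/\epsilon)}$. Here $S$ bounds the full-battery signal-to-noise ratio and the harvest per slot in battery units. The work is independent of the horizon and of the number of channel states. For independent and identically distributed slots, it is polynomial in $KS$ for each fixed $\epsilon$.

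## I. Introduction

In a Radio Frequency (RF)-powered Cognitive Radio (CR) network, the Primary Transmitter (PT) is both the owner of the channel and the energy source. The Secondary Transmitters (STs) charge their batteries while the channel is busy and transmit while it is idle. Ambient backscatter [2] also lets them communicate during busy periods, at the expense of harvesting. The Secondary Gateway (SG) must therefore divide two kinds of time among the STs, and each decision changes the energy available later.

Wang, Hoang, Niyato, Wang and Kim [1] formulated this problem as a pricing game for a single slot, in which each ST spends its expected harvest. With real batteries, the slots are coupled. An ST cannot spend energy before it arrives, and the value of saving depends on the future primary activity and on the other STs' batteries. The resulting dynamic program has $K$ continuous state variables in addition to the channel history, so discretizing it takes work exponential in $K$.

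In this paper, we show that this exponential dependence is avoidable at any fixed accuracy. For backlogged STs with Shannon rates, a gateway with a simulator of the environment can compute a nearly optimal schedule, and prices that support it, with almost polynomial work. No Markov, stationarity or large-battery assumption is needed.

### A. Related Work

*1) Scheduling in RF-Powered Backscatter CR Networks:* The static trade-off between harvesting and backscattering is studied in [3] for one ST and in [1] for several. In [4], a dynamic variant with data queues and fixed packet rates is formulated as a Markov decision process. Because of its size, it is treated by deep reinforcement learning, without a performance guarantee.

*2) Power Control with Finite Batteries:* For one static link with independent and identically distributed (i.i.d.) arrivals, a fixed-fraction policy is within $0.72$ bits of optimal [5]. Related guarantees cover block-i.i.d. arrivals [6], maximin policies [7] and multiple access [8]. Fading and Markov arrivals on one link are treated by learning in [9]. Lyapunov methods approach the optimum in networks when the batteries are large [10]. These results do not provide arbitrary accuracy for many batteries of given sizes.

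*3) Control by Nested Simulation:* Sparse sampling [11] avoids dependence on the number of states, but is exponential in the horizon. This dependence is removed for optimal stopping in [12], for stochastic packing in [13], and for classes of convex multistage programs in [14]. These are the closest works to ours, and we use their idea of evaluating an iteration recursively along sampled histories. In the packing scheme of [13], the nesting depth is polynomial in the inverse accuracy for normalized data. In our problem, the marginal value of energy ranges up to the Signal-to-Noise Ratio (SNR), so the normalization itself grows with the instance.

We also borrow exponential resource prices from [15], [16]. The repeated improvement of multiplicative martingale duals appears in option pricing [17].

### B. Contributions and Paper Organization

Theorem 1 gives an approximation scheme for the $K$-battery problem, including the choice between harvesting and backscattering. Its nesting depth is $\log^*(KS)+O(\epsilon^{-3}\ln(2/\epsilon))$. Here $\log^*x$ is the number of applications of $\ln$ needed to bring $x$ to at most $1$. The scheme also produces an approximate equilibrium of the dynamic game among the STs. Corollary 1 removes the $\log^*$ term for i.i.d. slots.

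The exponents are large, so these are complexity results and not a practical protocol. Unlike [1], we fix the sensing rule and let the SG maximize the STs' total utility instead of its own revenue.

Section II describes the model. Section III states the main results and analyzes a virtual pricing game. Section IV builds the scheme from this game, and Section V concludes the paper.

## II. System Model

One SG serves $K$ backlogged STs by time division over slots $t=1,\dots,T$. Rates are measured in nats per channel use. The energy of each ST is measured in units of its own battery capacity, so the physical capacities may differ.

### A. Primary Activity and Spectrum Sensing

At the start of slot $t$, the SG observes an environment state $\omega_t$. For each ST $k$, this state specifies:

- a rate function $\rho_{k,t}(P)=\mathbb E\ln(1+\gamma_{k,t}P)$, where the expectation is over a gain $\gamma_{k,t}\ge0$ whose law is given by $\omega_t$;
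- an interference fee $f_{k,t}\ge0$ per unit of active time;
- a harvestable energy $h_{k,t}\ge0$;
- a backscatter rate $r_{k,t}\ge0$.

The random gain accounts for imperfect sensing. Without circuit power, the rate in [1] has this form, with one gain for an idle channel, one for a missed detection, and the remaining probability on zero. A slot sensed busy has $\gamma_{k,t}=0$.

We assume that $\mathbb E\gamma_{k,t}\le S$ and $h_{k,t}\le S$ for a known $S\ge2$, and that $f$ and $r$ are bounded. The process $(\omega_t)$ is unaffected by the STs and is otherwise arbitrary. One *simulator call* returns a sample of its continuation given a specified history.

Let $\mathcal F_t$ contain $\omega_1,\dots,\omega_t$ and all independent random numbers drawn up to slot $t$. A process is *causal* if it is adapted to $(\mathcal F_t)$.

### B. Active Transmission, Backscattering and Battery Dynamics

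Each slot has an active phase followed by a passive phase. In the active phase, ST $k$ spends energy $g_{k,t}\ge0$ during a time share $\tau_{k,t}\in[0,1]$. In the passive phase, it backscatters for a share $\beta_{k,t}\in[0,1]$ and harvests $u_{k,t}=h_{k,t}(1-\beta_{k,t})$. Its utility is

$$\theta_{k,t}=\tau_{k,t}\,\rho_{k,t}(g_{k,t}/\tau_{k,t})-f_{k,t}\tau_{k,t}+r_{k,t}\beta_{k,t},\tag{1}$$

where the first term is zero if $\tau_{k,t}=0$. When there are no fees, the utility is the throughput.

The battery starts at $b_{k,1}=1$ and follows $b_{k,t+1}=\min\{1,b_{k,t}-g_{k,t}+u_{k,t}\}$. By unrolling this recursion, the requirement that $g_{k,t}\le b_{k,t}$ for all $t$ becomes

$$D_k[s,t]:=\sum_{i=s}^{t}g_{k,i}-\sum_{i=s}^{t-1}u_{k,i}\le1\qquad\text{for all }s\le t.\tag{2}$$

A causal schedule $\pi=(\tau,g,\beta)$ is *admissible* if (2) holds for every ST. It is *feasible* if it also meets the shared constraints

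$$\sum_k\tau_{k,t}\le1,\qquad\sum_k\beta_{k,t}\le1.\tag{3}$$

Let $\Phi_t(\tau,g)$ be the sum over $k$ of the first two terms in (1). It is concave in $(\tau,g)$. For a vector $p$ of energy prices, define the convex function

$$\varphi_t(p)=\sup\Big\{\Phi_t(\tau,g)-p\cdot g:\ \tau,g\ge0,\ \sum_k\tau_k\le1\Big\}.$$

It vanishes if all $p_k\ge S$. For $c\ge1$, we have

$$\rho_{k,t}(P/c)\ge\rho_{k,t}(P)-\ln c,\qquad\varphi_t(p')\le\varphi_t(p)+\ln c\ \text{ whenever }p'\ge p/c.\tag{4}$$

## III. Dynamic Pricing Game for Time Resource Allocation

### A. Game Formulation

Write $\langle X\rangle=\frac1T\mathbb E\sum_tX_t$ and $V(\pi)=\langle\sum_k\theta_k\rangle$. Let $V^*$ be the supremum of $V$ over feasible schedules. The backscatter-only throughput is $\bar r=\langle\max_kr_k\rangle\le V^*$.

As the leader, the SG commits to causal prices $\alpha_t,\mu_t\ge0$ for active and backscatter time. These prices do not depend on the STs' actual actions. As a follower, ST $k$ maximizes $\langle\theta_k-\alpha\tau_k-\mu\beta_k\rangle$. Put

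$$L_t(\pi)=\sum_k\theta_{k,t}+\alpha_t\Big(1-\sum_k\tau_{k,t}\Big)+\mu_t\Big(1-\sum_k\beta_{k,t}\Big).$$

**Definition 1** (Approximate equilibrium). Prices $(\alpha,\mu)$ and a feasible schedule $\pi$ form a $\chi$-equilibrium if $\langle L(\pi')\rangle\le V(\pi)+\chi$ for every admissible $\pi'$.

Taking $\pi'$ feasible gives $V(\pi)\ge V^*-\chi$. Moreover, $\langle L(\pi')\rangle$ equals the sum of the followers' payoffs plus $\langle\alpha+\mu\rangle$, and $V(\pi)\le\langle L(\pi)\rangle$. Hence the STs' best gains from causal deviations add up to at most $\chi$, even if the deviations ignore (3).

Below, an *operation* is a simulator call or the exact solution, with multipliers, of a deterministic concave program. Each program has size polynomial in $K$, $S$ and $1/\epsilon$, and each operation is accompanied by a polynomial amount of arithmetic.

**Theorem 1.** In the model of Section II, for every $\epsilon\in(0,1]$ and every horizon $T$, Algorithm 2 causally computes an $\epsilon(1+\bar r)$-equilibrium. In particular, its schedule satisfies

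$$V(\pi)\ge V^*-\epsilon(1+\bar r).$$

It uses $d=\log^*(KS)+O(\epsilon^{-3}\ln(2/\epsilon))$ levels of nested simulation and at most $(KS)^{\mathrm{poly}(d)}$ operations per slot.

*Proof:* See Section IV-B. ∎

**Corollary 1.** If the states $\omega_t$ are i.i.d., the same guarantee is attained with $(KS)^{\mathrm{poly}(1/\epsilon)}$ operations per slot. The STs' gains and harvests may still be correlated within a slot.

*Proof:* See Appendix E. ∎

### B. Analysis of a Virtual Follower Game

Fix $\eta=\epsilon/12$ and $M=\lceil\eta^{-2}\rceil+1$. Until the proof of Theorem 1, we consider one *frame* of $n$ slots, renumbered from $1$, that starts with full batteries. The symbols $\langle\cdot\rangle$, $V^*$ and $\bar r$ refer to this frame.

We measure each ST's time by the energy offered to it. Let $H_{k,t}=\sum_{i<t}h_{k,i}$. An *epoch* of ST $k$ is a maximal run of slots on which $\lfloor H_{k,t}/\eta\rfloor$ is constant. Number the epochs consecutively from $1$, and let $\iota_k(t)$ be the epoch of slot $t$.

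A *window* is a triple $I=(k,i,j)$ with $1\le i\le j\le n$ and $j-i<M$. It covers the active phase of slot $t$ if $i\le\iota_k(t)\le j$. It covers the passive phase of slot $t$ if it covers the active phases of both $t$ and $t+1$. Both events belong to $\mathcal F_t$.

Each window carries a bounded random *weight* $A_I>0$, which may depend on the whole frame. Write $\|A\|=\frac1n\sum_I\mathbb EA_I$. Algorithm 1 plays a game in which energy is priced by forecasts of these weights. Its schedule satisfies (3), but may violate (2), and is never executed directly.

> **Algorithm 1: One pass with weights $A$ and step $\delta\in[\eta,1]$**
>
> Start with balances $x_I=0$. In each slot $t$:
>
> 1. Obtain positive estimates $\tilde A_{I,t}$ of $\mathbb E[A_I\mid\mathcal F_t]$.
> 2. Choose $\tau,g\ge0$ with $\sum_k\tau_k\le1$ to maximize
> $$\Phi_t(\tau,g)-\delta^{-1}\sum_k\sum_I\tilde A_{I,t}\,e^{\delta(x_I+g_k)}.$$
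> Add $g_k$ to the balances involved.
> 3. Choose $\beta\in[0,1]^K$ with $\sum_k\beta_k\le1$ to maximize
> $$\sum_kr_{k,t}\beta_k-\delta^{-1}\sum_k\sum_I\tilde A_{I,t}\,e^{\delta(x_I-u_k)}.$$
> Subtract $u_k=h_{k,t}(1-\beta_k)$ from the balances involved.
>
> Each inner sum runs over the windows of ST $k$ that cover the current phase. The time prices $\alpha_t,\mu_t$ are the multipliers of the two shared constraints.

Let $p_{k,t}$ and $q_{k,t}$ be the values of $\sum_I\tilde A_{I,t}e^{\delta x_I}$ just after Steps 2 and 3, with the corresponding sets of windows. These are the marginal prices of spent and harvested energy.

**Lemma 1.** The following properties hold in every slot of a pass.

- **P1:** $p\cdot g\le1$, and $p_k\le S$ whenever $g_k>0$.
- **P2:** $\Phi_t(\tau,(w_kg_k)_k)\ge\Phi_t(\tau,g)+\sum_kp_kg_k\ln w_k$ for all $w_k>0$.
- **P3:** $\varphi_t(p)=\Phi_t(\tau,g)-p\cdot g$.
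- **P4:** $L_t(\pi')-p\cdot g'+q\cdot u'\le\sum_k\theta_{k,t}(\pi)-p\cdot g+q\cdot u$ for every $\pi'$.

*Proof:* Both programs are concave, attain their maxima and satisfy Slater's condition. Dualize the shared constraints and replace each exponential penalty by its tangent at the solution. Then $(\tau_k,g_k)$ maximizes $\tau\rho_k(g/\tau)-(f_k+\alpha)\tau-p_kg$, and $\beta_k$ maximizes $(r_k-\mu)\beta+q_kh_k(1-\beta)$. Summation and complementary slackness give P3 and P4.

If $g_k>0$, then $\tau_k>0$ and $p_k=\rho_k'(g_k/\tau_k)$. Now P1 follows from $\rho_k'\le S$ and $P\rho_k'(P)\le1$. Property P2 is the tangent inequality for the convex function $y\mapsto\rho_k(e^y)$. ∎

Let $p^\circ,q^\circ$ be defined like $p,q$, with the same balances but with the exact conditional means of the weights. A pass is *accurate* if

$$\Lambda\,\big\langle\|p-p^\circ\|_1+\|q-q^\circ\|_1\big\rangle\le\eta\tag{5}$$

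for some constant $\Lambda\ge S$ that bounds all $g_{k,t}$, $1/p_{k,t}$ and $1/p^\circ_{k,t}$.

At the end of a pass, let $x_I$ be the final balance, and let $Y_I\ge1$ be the largest value taken by $e^{\delta x_I}$. Define

$$A_I^+=A_Ie^{\delta(x_I-1)},\qquad C=\langle p\cdot g-q\cdot u\rangle\le1.\tag{6}$$

**Lemma 2.** For an accurate pass with schedule $\pi$, and every admissible $\pi'$,

$$e^\delta\|A^+\|\le\|A\|+\delta(C+\eta),\tag{7}$$

$$\frac1n\sum_I\mathbb E[A_IY_I]\le\|A\|+2\delta,\tag{8}$$

$$\langle L(\pi')\rangle\le V(\pi)-C+\|A\|+2\delta+\eta.\tag{9}$$

*Proof:* See Appendix A. ∎

### C. Analysis of Repeated Passes

The number of passes needed depends on the initial weights.

**Definition 2** (Seed). A seed is a family of bounded positive random variables $a_{k,j}$, $k\le K$, $j\le n$, with $\frac1n\sum_{k,j}\mathbb Ea_{k,j}\le2/M$. Put $\hat a_{k,t}=\mathbb E[a_{k,\iota_k(t)}\mid\mathcal F_t]$. The seed has *error at most* $G\ge0$ if $\langle\varphi(\hat a)\rangle\le V^*+G$.

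Given a seed, set $A^0_{(k,i,j)}=a_{k,j}$, so that $\|A^0\|\le2$. A *block* consists of $R$ accurate passes with a common step $\delta$, where $\delta R\ge1$. Pass $\ell$ uses $A^{\ell-1}$ and produces a schedule $\pi^\ell$ and, through (6), the weights $A^\ell$.

Let $\bar\pi$, $\bar\alpha$ and $\bar\mu$ be the averages over these passes. Let $\bar D_k$ be the quantity in (2) for $\bar\pi$. We measure its recent overdraft by

$$z_{k,t}=\max\{\bar D_k[s,t]:s\le t,\ \iota_k(t)-\iota_k(s)<M\},\qquad o_{k,t}=(z_{k,t}-1-2\eta)^+.$$

The relevant average is

$$\Omega=\frac1R\sum_{\ell=1}^R\Big\langle\sum_kp_k^\ell g_k^\ell\,o_k\Big\rangle.$$

**Lemma 3.** Suppose that the seed has error at most $G$, and put $\Delta=4\delta+4/(\delta R)$. At the prices $(\bar\alpha,\bar\mu)$, every admissible $\pi'$ satisfies

$$\langle L(\pi')\rangle\le\frac1R\sum_\ell V(\pi^\ell)+\Delta.\tag{10}$$

Furthermore,

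$$\Omega\le\frac{2(G+\Delta+\bar r+8)}{\delta R}.\tag{11}$$

*Proof:* See Appendix B. ∎

To restore feasibility, we reduce the transmit power smoothly as the overdraft grows. We also reserve a small share of every passive phase for harvesting. For $\Theta>0$, let

$$w(z)=\frac{\exp\{-(z-1-2\eta)^+/\Theta\}}{1+2\eta+\Theta},$$

and define the *throttled schedule*

$$\tau=\bar\tau,\qquad g_{k,t}=(1-\eta)\,w(z_{k,t})\,\bar g_{k,t},\qquad\beta=(1-\eta)\bar\beta.\tag{12}$$

**Lemma 4.** The schedule (12) is feasible. Its backscatter throughput is at least that of $\bar\pi$ minus $\eta\bar r$, and

$$\langle\Phi(\tau,g)\rangle\ge\frac1R\sum_\ell\langle\Phi(\tau^\ell,g^\ell)\rangle-\ln\frac{1+2\eta+\Theta}{1-\eta}-\frac\Omega\Theta.\tag{13}$$

*Proof:* See Appendix C. ∎

## IV. Computing the Equilibrium by Nested Simulation

### A. Seed Refinement

By (4), the constant seed $a_{k,j}=1/(KM)$ has error at most $\ln(KMS)$. Using it directly in (11) would call for a number of passes proportional to $\ln(KS)$. The next theorem reduces this dependence to $\log^*(KS)$.

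**Theorem 2.** Run one accurate pass with $\delta=1$ from a seed of error at most $G$, and put

$$a'_{k,j}=\frac1{2M^2}\sum_{I=(k,i,i'):\ i\le j\le i'}A^0_IY_I.\tag{14}$$

Then $a'$ is a seed of error at most $\ln\big(24M^2(G+\bar r+17)\big)$. After $\log^*(KS)$ such refinements of the constant seed, the error is at most $3\ln M+\bar r+8$.

*Proof:* Each window contributes to at most $M$ entries of $a'$. Thus (8) gives $\frac1n\sum\mathbb Ea'_{k,j}\le4M/(2M^2)=2/M$, so $a'$ is a seed.

Apply Lemma 3 with $R=\delta=1$. It gives $\Omega\le\Theta:=2(G+\bar r+16)$. The schedule throttled with this $\Theta$ is feasible, so its active utility is at most $V^*$. By (13),

$$\langle\Phi(\tau^1,g^1)\rangle\le V^*+\ln\big(4(G+\bar r+17)\big)+1.$$

By (14), $\hat a'_t\ge p_t^\circ/(2M^2)$. Also, (4) gives $|\varphi_t(p_t^\circ)-\varphi_t(p_t)|\le\Lambda\|p_t^\circ-p_t\|_1$. Using (4), (5) and P3, we obtain

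$$\langle\varphi(\hat a')\rangle\le\langle\Phi(\tau^1,g^1)\rangle+\eta+\ln(2M^2).$$

The first claim follows because $8e^{1+\eta}\le24$.

For the second claim, put $\bar G=3\ln M+\bar r+7$. The inequality $\ln(25+y)\le\ln25+y/25$ gives $\ln(24M^2(\bar G+\bar r+18))\le\bar G$. Hence, for $x\ge1$, one refinement takes an error of at most $\bar G+x$ to at most $\bar G+\ln x$. The constant seed has error at most $\bar G+KS$. After $\log^*(KS)$ refinements, the error is at most $\bar G+1$. ∎

Throttling appears only in the proof of Theorem 2. The refinement itself does not require $G$, $V^*$ or $\bar r$ to be known.

### B. The Scheduling Algorithm and Its Complexity

> **Algorithm 2: Pricing and scheduling**
>
> Set $m=\log^*(KS)$, $R=\lceil(6\ln M+34)\eta^{-3}\rceil$ and $d=m+R$. Divide the horizon into frames of $n_0=\lceil KS/\eta\rceil$ slots, the last possibly shorter.
>
> In each frame, maintain $d$ passes. The first $m$ successively refine the constant seed by (14). The remaining $R$ form a block with step $\eta$, started from the refined seed. In each slot:
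>
> 1. Advance passes $1,\dots,d$ in this order. For each pass, obtain the estimates $\tilde A_{I,t}$ by averaging $N$ independent samples of its weights.
> 2. To draw one sample, copy the current states of the earlier passes and simulate the rest of the frame. Run those passes on the simulated continuation by the same procedure, with fresh randomness.
> 3. Post the block's average prices $(\bar\alpha_t,\bar\mu_t)$. Execute (12) with $\Theta=\eta$, capping each $g_{k,t}$ at the actual battery level.

**Lemma 5.** There is an explicit $N\le(KS)^{\mathrm{poly}(d)}$ for which all passes are accurate. With this choice, a whole frame takes at most $(KS)^{\mathrm{poly}(d)}$ operations.

*Proof:* See Appendix D. ∎

*Proof of Theorem 1:* Consider one frame. By Theorem 2, the block starts with error $G\le3\ln M+\bar r+8$. The choice of $R$ gives $\Delta\le5\eta\le1$, and (11) gives $\Omega\le\eta^2(1+\bar r)$. Also, $\ln\frac{1+3\eta}{1-\eta}\le5\eta$. Lemmas 3 and 4 therefore give

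$$\langle L(\pi')\rangle\le V(\pi)+11\eta+2\eta\bar r\tag{15}$$

for the throttled schedule $\pi$ and every admissible $\pi'$. A schedule that is admissible over the whole horizon satisfies (2) within each frame. We may thus average (15) over the frames, weighted by their lengths.

It remains to account for the cap in Step 3, since later frames need not start with full batteries. At the start of a frame, an ST's planned battery level exceeds its actual level by at most $1$. This difference stays nonnegative, never increases, and falls by every amount removed by the cap. Each ST therefore loses at most one unit of energy per frame, which costs at most $S$ in utility. There are at most $T/n_0$ frames after the first, so the loss per slot is at most $KS/n_0\le\eta$.

The total loss is at most $12\eta+2\eta\bar r\le\epsilon(1+\bar r)$. Lemma 5 gives the complexity bound. ∎

**Remark.** With a circuit power $P^c$, the rate becomes $\rho((P-P^c)^+)$. This lies between $\rho(P)-\ln(1+SP^c)$ and $\rho(P)$. The same schedule is then within $\epsilon(1+\bar r)+\ln(1+SP^c)$ of optimal. We do not remove this additional term.

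## V. Conclusion

We have given an approximation scheme for dynamic scheduling of backlogged hybrid STs with finite batteries and Shannon rates. It needs only causal observations and a simulator of the environment, and it produces supporting time prices. At fixed accuracy, its work is almost polynomial under arbitrary correlations and polynomial for i.i.d. slots. Whether the $\log^*$ term can be removed in general remains open, as do the extensions to data queues and to a revenue-maximizing gateway.

## Appendix A: Proof of Lemma 2

Fix a window $I$ of ST $k$, and list the phases it covers in order. Let $y_0=1$, and let $y_j$ be the value of $e^{\delta x_I}$ after phase $j$. Let $\xi_j$ be the pass's net outflow in that phase, namely $g_{k,t}$ or $-u_{k,t}$. Convexity gives

$$y_j-y_{j-1}\le\delta y_j\xi_j.$$

Since $y$ increases only in active phases,

$$e^{\delta x_I}\le1+\delta\sum_jy_j\xi_j,\qquad Y_I\le1+\sum_j(y_j-y_{j-1})^+\le1+\delta\sum_{j\text{ active}}y_j\xi_j.\tag{16}$$

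Multiply by $A_I$, sum over $I$, take expectations and divide by $n$. Every term from slot $t$ is $\mathcal F_t$-measurable, so its factor $A_I$ may be replaced by $\mathbb E[A_I\mid\mathcal F_t]$. The sums over all phases and over active phases become, respectively,

$$\langle p^\circ\cdot g-q^\circ\cdot u\rangle\le C+\eta,\qquad\langle p^\circ\cdot g\rangle\le1+\eta\le2.$$

Here we used (5) and P1. This proves (7) and (8).

Now let $\xi'_j$ be the net outflows of an admissible $\pi'$. By (2), their sum over any run of consecutive phases is at most $1$, because removing passive phases from the ends of a run cannot decrease the sum. Hence

$$\sum_jy_j\xi'_j=\int_0^\infty\sum_{j:\,y_j>v}\xi'_j\,dv\le\int_0^\infty\#\{\text{maximal runs with }y_j>v\}\,dv\le1+\sum_j(y_j-y_{j-1})^+.$$

Using (16) and averaging as before gives $\langle p^\circ\cdot g'-q^\circ\cdot u'\rangle\le\|A\|+2\delta$. Since $g'_k\le1$ and $u'_k\le S$, (5) yields

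$$\langle p\cdot g'-q\cdot u'\rangle\le\|A\|+2\delta+\eta.$$

Together with P4, this proves (9). ∎

## Appendix B: Proof of Lemma 3

*1) Proof of (10):* Put $B_\ell=\|A^\ell\|$, and let $C_\ell$ be the quantity in (6) for pass $\ell$. By (7),

$$(1+\delta)B_\ell\le B_{\ell-1}+\delta(C_\ell+\eta).$$

Since $B_0\le2$ and $C_\ell+\eta\le2$, induction gives $B_\ell\le2$. Rearranging gives

$$B_{\ell-1}-C_\ell\le\eta+(1+1/\delta)(B_{\ell-1}-B_\ell).$$

Substitute this into (9) and average over $\ell$. The differences telescope, and $L_t$ is affine in the prices. The resulting error is at most $2\delta+2\eta+2(1+\delta)/(\delta R)\le\Delta$.

*2) Proof of (11):* Let $\bar x_I$ be the average final balance. By (6), $A^R_{(k,i,j)}=a_{k,j}\exp\{\delta R(\bar x_{(k,i,j)}-1)\}$. Define

$$J_{k,j}=\delta R\max_i(\bar x_{(k,i,j)}-1)^+.$$

Then $a_{k,j}e^{J_{k,j}}\le a_{k,j}+\sum_iA^R_{(k,i,j)}$, and so

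$$\frac1n\sum_{k,j}\mathbb E\big[a_{k,j}e^{J_{k,j}}\big]\le B_0+B_R\le4.\tag{17}$$

Less than $\eta$ units of energy are offered between the first and last active phases of an epoch. Extending an interval $[s,t]$ to the ends of its two extreme epochs thus decreases $\bar D_k[s,t]$ by at most $2\eta$. For every slot $t$ in epoch $j$, it follows that $\delta R\,o_{k,t}\le J_{k,j}$.

The total of $\bar g_{k,t}$ over epoch $j$ is at most $\bar x_{(k,j,j)}+\eta\le2+J_{k,j}$, because $\delta R\ge1$. Put $v_{k,t}=\exp(\delta R\,o_{k,t}/2)$. Then

$$\sum_{t:\,\iota_k(t)=j}v_{k,t}\bar g_{k,t}\le(2+J_{k,j})e^{J_{k,j}/2}\le2e^{J_{k,j}}.$$

Both $v$ and $\bar g$ are causal, so (17) gives $\langle\sum_k\hat a_kv_k\bar g_k\rangle\le8$.

By P2 and the definition of $\varphi_t$, each pass satisfies

$$\Phi_t(\tau^\ell,g^\ell)+\frac{\delta R}2\sum_kp_k^\ell g_k^\ell o_k\le\Phi_t\big(\tau^\ell,(v_kg_k^\ell)_k\big)\le\varphi_t(\hat a)+\sum_k\hat a_kv_kg_k^\ell.$$

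Averaging over slots and passes gives

$$\frac1R\sum_\ell\langle\Phi(\tau^\ell,g^\ell)\rangle+\frac{\delta R}2\,\Omega\le V^*+G+8.$$

Each pass has backscatter throughput at most $\bar r$. By (10), the first term is therefore at least $V^*-\Delta-\bar r$. This proves (11). ∎

## Appendix C: Proof of Lemma 4

The schedule is causal and satisfies (3). To verify (2), fix an ST and omit its index. The function $w$ is nonincreasing, $w\le1$, and $\int_0^\infty w=1$. Put $W(y)=\int_0^yw$ for real $y$.

First suppose that $\iota(t)-\iota(s)<M$. For $s\le i\le t$, let $y_i=\bar D[s,i]\le z_i$. Then

$$w(z_i)\bar g_i\le W(y_i)-W(y_i-\bar g_i),\qquad-\bar u_i\le W(y_i-\bar u_i)-W(y_i).$$

Since $y_s=\bar g_s$ and $y_{i+1}-\bar g_{i+1}=y_i-\bar u_i$, these inequalities telescope to

$$\sum_{i=s}^tw(z_i)\bar g_i-\sum_{i=s}^{t-1}\bar u_i\le W(y_t)\le1.\tag{18}$$

Cut a general interval $[s,t]$ at the starts of epochs $\iota(s)+M,\iota(s)+2M,\dots$. Suppose that this makes $\nu$ cuts. Each of the $\nu+1$ pieces satisfies (18), and $H_t-H_s\ge\eta\nu(M-1)\ge\nu/\eta$. The throttled schedule harvests $u=(1-\eta)\bar u+\eta h$. Hence

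$$D[s,t]\le(1-\eta)(\nu+1)-\eta(H_t-H_s)\le1.$$

The backscatter bound is immediate from (12). For (13), put $c_k=(1-\eta)w(z_{k,t})$. The throttled active action is the average of the actions $(\tau^\ell,(c_kg_k^\ell)_k)$, and

$$\ln c_k=-\ln\frac{1+2\eta+\Theta}{1-\eta}-\frac{o_{k,t}}\Theta.$$

Concavity of $\Phi_t$, followed by P2 and P1, gives (13). ∎

## Appendix D: Proof of Lemma 5

*1) Deterministic bounds:* The following bounds hold by induction over the passes, on actual and simulated paths alike. Each estimate is an average of sampled weights, so it obeys the same bounds as the weights.

The balance of a single-epoch window $(k,j,j)$ is always at least $-\eta$. Each of (6) and (14) reduces its weight by a factor of at most $2M^2$. All single-epoch weights are therefore at least

$$\underline a=(KM)^{-1}(2M^2)^{-d},$$

and $p_{k,t},p^\circ_{k,t}\ge\underline a/2$.

By P1, $\underline a\,e^{\delta x_{(k,j,j)}}\le S$ after every positive expenditure in epoch $j$. A pass thus spends at most $\delta^{-1}\ln(2S/\underline a)$ in an epoch. Consequently,

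$$e^{\delta x_I}\le Y:=(2S/\underline a)^M,$$

and $\Lambda=2S/(\eta\underline a)$ is a valid constant in (5). At most $M^2$ windows contain a given epoch. Each pass therefore multiplies the largest weight by at most $Y$. If the initial weights are at most $n_0+1$, all weights are at most $(n_0+1)Y^d$.

*2) Accuracy:* The weights of a pass are functions of the environment and the earlier passes. Their conditional law given $\mathcal F_t$ depends only on the environment history and the current states of those passes. Step 2 of Algorithm 2 draws conditionally independent samples from this law. Hence

$$\mathbb E\big|\tilde A_{I,t}-\mathbb E[A_I\mid\mathcal F_t]\big|\le(n_0+1)Y^d/\sqrt N.$$

Each of the $2K$ energy prices sums at most $M^2$ estimates, with coefficients at most $Y$. Thus (5) holds for

$$N=\Big\lceil\big(2KM^2(n_0+1)Y^{d+1}\Lambda/\eta\big)^2\Big\rceil.$$

*3) Complexity:* Let $Q_\ell$ bound the number of operations needed to run the first $\ell$ passes through a frame, with $Q_0=0$. Then

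$$Q_\ell\le Q_{\ell-1}+n_0\big(2+N(1+Q_{\ell-1})\big),$$

so $1+Q_d\le(4n_0N)^d$. Since $1/\eta\le M\le d$ and $KS\ge2$, both $N$ and $Q_d$ are at most $(KS)^{\mathrm{poly}(d)}$. ∎

## Appendix E: Proof of Corollary 1

We replace the refinements by a seed computed in hindsight.

*1) The seed:* For a realized frame, maximize $\sum_t\Phi_t(\tau_t,g_t)$ subject to $\sum_k\tau_{k,t}\le1$ and to each ST spending at most one unit in each epoch. Let $Z$ be the expected optimal value per slot. Let $\lambda_{k,j}\ge0$ be optimal multipliers of the epoch constraints, set to zero for epochs that do not occur.

These multipliers minimize the dual function

$$\sum_t\varphi_t\big((\lambda_{k,\iota_k(t)})_k\big)+\sum_{k,j}\lambda_{k,j}.$$

Comparing $\lambda$ with $\lambda/c$ by (4), and letting $c\downarrow1$, gives $\sum\lambda_{k,j}\le n$. Thus $a_{k,j}=(\lambda_{k,j}+1/K)/M$ is a seed. Strong duality, (4) and conditional Jensen's inequality give

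$$\langle\varphi(\hat a)\rangle\le Z+\ln M.\tag{19}$$

*2) A causal schedule:* Multiply the energies of the hindsight solution by $\eta$, and set $\beta=0$. An interval $[s,t]$ meets at most $(H_{k,t}-H_{k,s})/\eta+2$ epochs, so the resulting plan $(\tau^c,g^c)$ satisfies (2). Its utility per slot is at least $Z-\ln(1/\eta)$. Define

$$(\tau(\omega),g(\omega))=\frac1n\sum_t\mathbb E[(\tau^c_t,g^c_t)\mid\omega_t=\omega].$$

By concavity, this rule also has expected utility at least $Z-\ln(1/\eta)$. Put $\hat h_{k,t}=\min\{1,h_{k,t}\}$ and $\bar h_k=\mathbb E\hat h_{k,t}$. The battery constraints imply $g_k(\omega)\le1$ and $\mathbb Eg_k(\omega_t)\le\bar h_k+1/n$.

In the spirit of the fixed-fraction policy [5], let ST $k$ use time $\tau_k(\omega_t)$, spend $g_k(\omega_t)b_{k,t}^2/4$, and never backscatter. This schedule is feasible. Put $y_{k,t}=1/b_{k,t}-1$. Spending raises $y$ by at most $g_k(\omega_t)/3$, and harvesting multiplies it by at most $1/(1+\hat h_{k,t})$. Therefore

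$$y_{k,t+1}\le(1-\hat h_{k,t}/2)\,y_{k,t}+g_k(\omega_t)/3.$$

Since $y_{k,t}$ is independent of $\omega_t$, induction gives $\mathbb Ey_{k,t}\le2/3+(t-1)/(3n)\le1$. By (4), independence and Jensen's inequality, the reduced spending costs at most

$$\sum_k\mathbb E\tau_k(\omega_t)\;\mathbb E\ln\big(4(1+y_{k,t})^2\big)\le\ln16$$

per slot. Hence $V^*\ge Z-\ln(16/\eta)$.

*3) Conclusion:* By (19), the seed has error at most $\ln(16M/\eta)\le3\ln M+8$. The proof of Theorem 1 thus applies with $m=0$. The seed lies in $[1/(KM),\,n_0+1]$, so the bounds of Appendix D apply, and each sample needs one additional concave program. With $d=R=O(\epsilon^{-3}\ln(2/\epsilon))$, the number of operations is $(KS)^{\mathrm{poly}(1/\epsilon)}$. ∎
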